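\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dif}{\mathrm{dif}}
\DeclareMathOperator{\cost}{cost}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Limits to the restricted eigenvalue condition for unit-root data with polynomial tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the restricted eigenvalue condition for $N\geq T$ random walks of length $T$ extends beyond Gaussian innovations. Our innovations are i.i.d.\ over time, have non-degenerate linear combinations with a bounded moment of order above two, and have tails of index at least $q>2$. At sparsity $s$, let $K=(s^qN^2T^{2-q})^{1/(q+2)}$. If $s\log N+K$ is a small fraction of $T$, the restricted eigenvalue is at least of order $T/\sqrt{s\log N+K}$, and Student-$t_q$ innovations attain this order once $K\geq s\log^2T$. Standardizing the series does not repair the loss. For Student-$t_q$ innovations and $N=T^a$ with fixed $a\geq 4q+4$, the standardized lasso can be tuned to be consistent if $s=o(\log^2T)$, but fails for every penalty once $s$ exceeds a constant multiple of $\log^2T$. Scaling each series by the size of its first differences restores the bound $T/\sqrt{s\log N}$ on any given support, provided that $s\log N$ is a small fraction of $T$.

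\medskip\noindent\textit{JEL-Codes}: C32, C55
\end{abstract}

\section{Introduction}

The case for applying the lasso to a large collection of integrated time series rests on a restricted eigenvalue condition (REC). \citet{Wijler} verifies such a condition for Gaussian random walks and concludes that the lasso can remain consistent when the number of series $N$ grows exponentially in a power of the sample size $T$. He identifies rotational invariance, rather than tail decay, as the main reason for assuming normality, and anticipates extensions to other settings. Since economic shocks are often modelled with polynomial tails, we ask how much of the conclusion survives for such shocks. Rotational invariance turns out to be dispensable. The tails, on the other hand, impose limits that no method of proof and no choice of penalty level can remove.

For designs with independent rows, the role of the tails has been studied in detail. \citet{LM} show that $\ell_1$-minimization can fail when only finitely many moments are controlled and $N$ is polynomial in $T$, because some columns are then dominated by a single entry. There is a simple remedy. \citet{Oliveira} proves under low-order moment conditions that, once the columns are normalized, the REC of \citet{BRT} holds on a given support of size $s$ whenever $s\log N=o(T)$. Normalization does not give such a guarantee for all supports simultaneously \citep{Men18}.

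For integrated regressors, \citet{SW} bound the minimum eigenvalue in moderate dimensions. When $N$ may exceed $T$, the lower bound of \citet{Wijler} on the unscaled restricted eigenvalue is of order $T/(s\log^{3/4}N)$. \citet{MS} obtain the stronger bound $T/\sqrt{s\log N}$. They extend it to serially dependent sub-exponential innovations, for polynomial $N$ and $s$ of polynomially smaller order than $T^{1/4}$, and show that in this setting standardizing the series changes the bound by logarithmic factors only. \citet{GLMS} cover local unit roots. \citet{CLMS}, who also assume sub-exponential tails, show that the lasso can be inconsistent when the regressors are themselves cointegrated. We are not aware of published lower or upper bounds on the restricted eigenvalue of $N\geq T$ random walks with polynomial tails.

We obtain three results for serially independent innovations with tail index $q>2$, under the moment conditions of Assumption~\ref{a:gen}. First, for unscaled data the term $s\log N$ has to be supplemented by $K=(s^qN^2T^{2-q})^{1/(q+2)}$, and Student-$t$ innovations show that this term has the right order when $K\geq s\log^2T$. For these innovations and $s\leq T/\log^2T$, the plain lasso breaks down when $N$ is of order $(T/\sqrt s)^q$. Second, the remedy for independent rows does not carry over. With Student-$t$ innovations and polynomial $N\geq T^{4q+4}$, the standardized lasso breaks down at sparsity of order $\log^2T$, however large $q$ is, although the regressors are mutually independent. Third, scaling by first differences restores the bound $T/\sqrt{s\log N}$ on a given support, as long as $s\log N$ is a small fraction of $T$.

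Our examples start from the idea of \citet{LM} that rare large entries supply cheap building blocks. After integration these blocks are step functions, and the restricted eigenvalue is governed by the cost of approximating a random walk with them. The lower bounds follow \citet{MS} in reducing the walks to a smaller number of independent observations. We use Haar contrasts for this reduction, and then apply the small-ball method of \citet{Men15}, adapted to data-dependent weights.

Section~\ref{s:re} states the bounds on the restricted eigenvalue, Section~\ref{s:lasso} derives their consequences for the lasso, and Section~\ref{s:con} concludes. All proofs are in the Appendix.

We use the following notation. For a vector $x$ and an index set $J$, $x_J$ is the corresponding sub-vector, and for non-negative weights $w$ we write $\norm{x_J}_w=\sum_{j\in J}w_j\abs{x_j}$. For matrices, $\norm{\cdot}_2$ is the spectral norm. Throughout, $N\geq T$, the set $J$ is non-random with $1\leq\abs J=s\leq N/2$, and $\delta\in(0,1)$ is fixed. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\delta$, the cone constant $c_0>0$ and the constants in the assumptions. Finite-sample statements are made for $T\geq C$.

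\section{Restricted eigenvalues for heavy-tailed integrated time series}\label{s:re}

Let $S$ be the $(T\times N)$ matrix with entries $S_{tj}=\sum_{r\leq t}\epsilon_{rj}$ and columns $S_j$. Given weights $w$, define
\begin{equation}\label{e:re}
\kappa_w(J)=\inf\left\{\frac{\norm{Sx}_2}{\norm{x_J}_2}:\ x_J\neq0,\ \norm{x_{J^c}}_w\leq c_0\norm{x_J}_w\right\}.
\end{equation}
We refer to the vectors admitted in \eqref{e:re} as the cone. We consider three sets of weights,
\[
w_j^{\raw}=1,\qquad w_j^{\lev}=\frac1T\min_{\mu\in\R}\norm{S_j-\mu\one}_2,\qquad w_j^{\dif}=\Big(\frac1T\sum_{t=1}^T\epsilon_{tj}^2\Big)^{1/2},
\]
and write $\kappa_\raw$, $\kappa_\lev$ and $\kappa_\dif$ accordingly. Up to a deterministic factor, $\min_{\abs J\leq s}\kappa_\raw(J)$ is the quantity studied by \citet{Wijler}. The weights $w^\lev$ are proportional to the sample standard deviations of the levels, which is the usual software default. The weights $w^\dif$ are the root mean squares of the first differences.

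The lower bounds hold under the first of the following assumptions, and the examples use the second.

\begin{assumption}\label{a:gen}
The vectors $\epsilon_t\in\R^N$ are i.i.d.\ with mean zero. There are constants $q,\nu>2$ and $c_\sigma,C_\sigma>0$ such that, for all unit vectors $x$, all $j$ and all $\theta>0$,
\[
\E(x'\epsilon_t)^2\geq c_\sigma,\qquad \E\abs{x'\epsilon_t}^\nu\leq C_\sigma,\qquad \Prob(\abs{\epsilon_{tj}}>\theta)\leq C_\sigma\theta^{-q}.
\]
\end{assumption}

\begin{assumption}\label{a:t}
The $\epsilon_{tj}$ are independent Student-$t$ variables with $q>2$ degrees of freedom.
\end{assumption}

\begin{remark}
Assumption~\ref{a:gen} allows contemporaneous dependence and requires neither symmetry nor a density. Its tail condition with $q=\nu$ follows from its moment condition. The Gaussian model of \citet{Wijler} satisfies it for every $q$. By the Marcinkiewicz--Zygmund inequality, Assumption~\ref{a:t} implies Assumption~\ref{a:gen} with the same $q$ and any $\nu\in(2,q)$.
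\end{remark}

We begin with the unscaled data.

\begin{theorem}\label{t:raw}
Let $K=(s^qN^2T^{2-q})^{1/(q+2)}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:gen}, if $s\log N+K\leq cT$, then with probability at least $1-\delta$,
\[
\min_{1\leq\abs{J_0}\leq s}\kappa_\raw(J_0)\geq \frac{cT}{\sqrt{s\log N+K}}.
\]
\item[(b)] Under Assumption~\ref{a:t}, if $K\geq s\log^2T$, then $\kappa_\raw(J)\leq CT/\sqrt K$ with probability at least $1-\delta$. If also $K\geq CT$, then $\kappa_\raw(J)=0$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Since $K\leq T$ implies $N\leq T^q$, the two parts match whenever $s\log^2T\leq K\leq cT$. The loss can arise in quite modest dimensions. For $t_3$ innovations, $N=T$ and fixed $s$, the restricted eigenvalue has exact order $T^{9/10}$, so the Gaussian bounds are already false.

The form of $K$ has a simple explanation. A step function with $k$ steps can track a random walk to within $T/\sqrt k$, and its total variation is then about $\sqrt{kT}$. In any stretch of $T/k$ dates, some series receives a shock of size about $(NT/k)^{1/q}$. Building the step function from these series therefore costs $\sqrt{kT}(NT/k)^{-1/q}$ in $\ell_1$-norm. This exhausts the budget $\sqrt s$ of the cone at $k=K$, because
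\begin{equation}\label{e:K}
(NT/K)^{1/q}=\sqrt{KT/s}.
\end{equation}
Standardization makes a series with one large shock expensive to use, so one might expect it to remove the problem. The next result shows otherwise.

\begin{theorem}\label{t:lev}
Let $\rho=\sqrt{s\log N/\log T}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:gen}, if $\rho\leq c\log T$, then with probability at least $1-\delta$,
\[
\kappa_\lev(J)\geq \frac{T}{\log N}\,e^{-C\rho}.
\]
\item[(b)] Under Assumption~\ref{a:t}, if $N\geq T^{4q+4}$ and $s\geq C$, then $\kappa_\lev(J)\leq CTe^{-c\rho}$ with probability at least $1-\delta$. If also $\rho\geq C\log T$, then $\kappa_\lev(J)=0$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

In the setting of part (b), the REC is thus lost when $s\log N$ is of order $\log^3T$. If $N$ is also polynomial in $T$, then $\log(T/\kappa_\lev(J))$ has exact order $\sqrt s$ for $(\log\log T)^2\leq s\leq c\log^2T$. Under sub-exponential tails, the decay in $s$ is only polynomial \citep[Proposition~3]{MS}.

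The cause is a pair of large shocks that nearly cancel. Such a series resembles the indicator of a short interval, and its standard deviation is small relative to its height. With these series, each of the $\log_2T$ dyadic time scales of a random walk can be reproduced at a constant cost. A budget of $\sqrt s$ pays for about $\sqrt s$ scales, and each scale halves the squared error. Cancelling shocks remain fully visible in the first differences, which suggests the following remedy.

\begin{theorem}\label{t:dif}
Under Assumption~\ref{a:gen}, if $s\log N\leq cT$, then with probability at least $1-\delta$,
\[
\kappa_\dif(J)\geq\frac{cT}{\sqrt{s\log N}}.
\]
\end{theorem}

Hence, on a given support, any moment of order above two suffices for the bound that \citet{MS} derive under normality, even when $\log N$ is proportional to $T/s$.

\section{Limits to lasso estimation of cointegrated data}\label{s:lasso}

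Consider the cointegrating regression $y=S\beta+u$, where $\beta$ is non-random with support $J$. We assume that the pairs $(u_t,\epsilon_t)$ are i.i.d.\ with $\E u_t=0$ and $\E u_t^2\leq C_\sigma$. The dependence between $u_t$ and $\epsilon_t$ is unrestricted. The lasso with weights $w$ is any
\begin{equation}\label{e:lasso}
\hat\beta\in\arg\min_{b\in\R^N}\ \norm{y-Sb}_2^2+\lambda\norm b_w .
\end{equation}
The REC is only a sufficient condition for consistency. In our examples, however, the estimator fails as well.

\begin{theorem}\label{t:fail}
Let Assumption~\ref{a:t} hold, and suppose that either
\begin{enumerate}
\item[(i)] $w=w^\raw$ and $K\geq\max(CT,s\log^2T)$, or
\item[(ii)] $w=w^\lev$, $N\geq T^{4q+4}$, $s\geq C$ and $s\log N\geq C\log^3T$.
\end{enumerate}
Then, with probability at least $1-\delta$, simultaneously for all $y\in\R^T$ and $\lambda>0$, every solution of \eqref{e:lasso} has $\hat\beta_j\beta_j\leq0$ for at least $cs$ indices $j\in J$. In particular,
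\[
\norm{\hat\beta-\beta}_1\geq cs\min_{j\in J}\abs{\beta_j}.
\]
\end{theorem}

The theorem covers data-driven penalties, arbitrarily strong signals and the noiseless case. In contrast, scaling by first differences gives a fast rate.

\begin{theorem}\label{t:rate}
Let Assumption~\ref{a:gen} hold, $w=w^\dif$, $s\log N\leq cT$ and $\lambda\geq CT\sqrt{\log N}$. Then, with probability at least $1-\delta$,
\[
\norm{S(\hat\beta-\beta)}_2^2+\lambda\norm{\hat\beta-\beta}_1\leq\frac{C\lambda^2s^2\log N}{T^2}.
\]
\end{theorem}

At the smallest admissible penalty, the bound on the $\ell_1$-error is of order $s^2\log^{3/2}N/T$. The corresponding bounds for the plain lasso under normality are $s^3\log^2N/T^{1-\xi}$, $\xi>0$, in \citet{Wijler} and, for a predictive regression, $s^2\log^2N/T$ in \citet{MS}. Our final result shows that the thresholds in Theorem~\ref{t:fail} have the right order.

\begin{corollary}\label{c:cons}
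Let Assumption~\ref{a:gen} hold and $T\to\infty$. There is a deterministic sequence of penalties for which $s^{-1/2}\norm{\hat\beta-\beta}_1\to0$ in probability in each of the following cases:
\begin{enumerate}
\item[(i)] $w=w^\raw$, $s\log N=o(T)$ and $N=o\big((T/\sqrt s)^q\big)$;
\item[(ii)] $w=w^\lev$ and $s\log N=o(\log^3T)$;
\item[(iii)] $w=w^\dif$ and $s\log N=o(T)$.
\end{enumerate}
\end{corollary}

To compare the results, take Student-$t$ innovations and $\abs{\beta_j}=s^{-1/2}$ on $J$. The loss in Corollary~\ref{c:cons} is then the relative $\ell_1$-error, which Theorem~\ref{t:fail} bounds away from zero. Since
\begin{equation}\label{e:KT}
K/T=\big(N(\sqrt s/T)^q\big)^{2/(q+2)},
\end{equation}
the consistency threshold of the plain lasso is $N\asymp(T/\sqrt s)^q$ for all $s\leq T/\log^2T$. For $N=T^a$ with fixed $a\geq4q+4$, the threshold of the standardized lasso is $s\asymp\log^2T$. On the same data, scaling by first differences permits any $s=o(T/\log T)$.

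\section{Conclusion}\label{s:con}

The REC for unit-root data does not require normality, but under polynomial tails its reach depends on how the series are scaled. For Student-$t$ innovations, the plain lasso tolerates only polynomially many series. With a sufficiently large polynomial number of series, the standardized lasso tolerates a sparsity of order $\log^2T$ only. Scaling by first differences recovers consistency under exponential growth of the dimension.

Several questions remain open. The exponent $4q+4$ has not been optimized, and we have not located the breakdown of the standardized lasso for smaller $N$. Nor do we claim that our convergence rates below the thresholds are optimal. Finally, we have assumed serially independent innovations and regressors that are all integrated. When stationary regressors are present too, standardizing the levels serves to balance the two types, and it would be useful to find weights that do so without the fragility in Theorem~\ref{t:lev}.

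\appendix
\section{Proofs}

Below, ``w.h.p.'' means with probability at least $1-\delta/20$. No proof intersects more than twenty such events. By Markov's inequality, a non-negative variable is w.h.p.\ at most $C$ times any bound on its mean. The $\sigma_i$ are independent uniform signs, independent of all other variables.

\subsection{Lemmas}

\begin{lemma}[Theorem 1.6 of \citealp{Tropp}]\label{l:tropp}
Let $Z_i$ be independent, mean-zero $(k\times k)$ matrices with $\norm{Z_i}_2\leq\tau$, and let $V=\max\{\norm{\sum_i\E Z_iZ_i'}_2,\norm{\sum_i\E Z_i'Z_i}_2\}$. Then, for $\theta>0$,
\[
\Prob\Big(\big\lVert\textstyle\sum_iZ_i\big\rVert_2\geq\theta\Big)\leq2k\exp\Big(-\dfrac{\theta^2/2}{V+\tau\theta/3}\Big).
\]
\end{lemma}

The next lemma combines an inequality of \citet{BT} with the method of mixtures of \citet{PKL}.

\begin{lemma}\label{l:self}
For each $j\leq N$, let $(\xi_{tj})_{t\leq T}$ be square-integrable martingale differences with respect to $(\mathcal F_t)$. Let $V_j=\sum_t\{\xi_{tj}^2+\E(\xi_{tj}^2\mid\mathcal F_{t-1})\}$, and let $V_0>0$ satisfy $V_0\geq\max_j\E V_j$. Then
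\[
\E\max_j\frac{\abs{\sum_t\xi_{tj}}}{\sqrt{V_j+V_0}}\leq C\sqrt{\log N}.
\]
\end{lemma}

\begin{proof}
Put $M_j=\sum_t\xi_{tj}$. The inequality $e^{x-x^2/2}\leq1+x+x^2/2$ and successive conditioning give $\E\exp(\theta M_j-\theta^2V_j/2)\leq1$ for all $\theta\in\R$. Averaging over $\theta\sim\mathcal N(0,1/V_0)$ yields
\[
\E\Big[(1+V_j/V_0)^{-1/2}\exp\Big(\frac{M_j^2}{2(V_j+V_0)}\Big)\Big]\leq1 .
\]
By Cauchy--Schwarz, $\E\exp\{M_j^2/(4(V_j+V_0))\}\leq2^{1/4}$. Now sum over $j$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{l:sb}
Let $\alpha,p,r>0$ and $k\geq16/p$. Let $(z_i,v_i)_{i\leq k}$ be i.i.d.\ in $\R^N\times[0,\infty)^N$ with $\E v_{ij}\leq1$, and suppose that $\Prob(\abs{z_1'x}\geq2\alpha)\geq p$ for all unit vectors $x$ with $\norm x_1\leq r$. Define
\[
\omega_j=\Big(1+\frac1k\sum_iv_{ij}\Big)^{1/2},\qquad\Gamma=\E\max_j\frac{\abs{\sum_i\sigma_iz_{ij}}}{\omega_j}.
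\]
Then, with probability at least $1-112r\Gamma/(\alpha pk)$, every unit vector $x$ with $\norm x_\omega\leq r$ satisfies
\begin{equation}\label{e:count}
\#\{i:\abs{z_i'x}\geq\alpha\}\geq pk/4 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(\theta)=\min\{1,(\abs\theta/\alpha-1)_+\}$. This function is $1/\alpha$-Lipschitz and lies between $\one\{\abs\theta\geq2\alpha\}$ and $\one\{\abs\theta\geq\alpha\}$. Let $F$ be the event that the conclusion fails. Fix a sample in $F$ and a violating $x$, so that $\sum_i\phi(z_i'x)<pk/4$ and $\norm x_1\leq\norm x_\omega\leq r$.

Draw an independent copy $(\tilde z_i,\tilde v_i)_{i\leq k}$, with weights $\tilde\omega$. The sum $\sum_i\phi(\tilde z_i'x)$ has mean at least $pk\geq16$ and variance at most its mean. By Chebyshev's inequality, it is at least $pk/2$ with probability at least $3/4$. Also $\E\norm x_{\tilde\omega}\leq\sqrt2r$, so $\norm x_{\tilde\omega}\leq6r$ with probability at least $3/4$. With $\Omega_j=(\omega_j^2+\tilde\omega_j^2)^{1/2}$, it follows that
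\[
\Prob(F)\leq2\Prob(G\geq pk/4),\qquad G=\sup_{x\in\R^N:\,\norm x_\Omega\leq7r}\sum_i\{\phi(\tilde z_i'x)-\phi(z_i'x)\}\geq0 .
\]
Exchanging $(z_i,v_i)$ with $(\tilde z_i,\tilde v_i)$ changes neither $\Omega$ nor the joint law. We may therefore multiply the $i$-th summand by $\sigma_i$. Conditionally on both samples, the contraction inequality \citep[proof of Theorem~4.12]{LT} allows us to replace $\phi(\theta)$ by $\theta/\alpha$, so
\[
\E G\leq2\E\sup_{\norm x_\Omega\leq7r}\sum_i\sigma_i\phi(z_i'x)\leq\frac2\alpha\E\sup_{\norm x_\Omega\leq7r}\sum_i\sigma_iz_i'x\leq\frac{14r\Gamma}{\alpha}.
\]
The last step uses $\Omega_j\geq\omega_j$. Markov's inequality completes the proof.
\end{proof}

We apply Lemma~\ref{l:sb} to Haar contrasts. For an integer $1\leq b\leq T/2$, put $k=\lfloor T/(2b)\rfloor$, so that $T/4\leq kb\leq T/2$. For any positive integer $k^*\leq T/2$, the choice $b=\lfloor T/(2k^*)\rfloor$ gives $k^*\leq k\leq2k^*$. Let $B_1,\dots,B_k$ be the first $k$ consecutive blocks of $2b$ dates. Let $h_{b,i}\in\R^T$ equal $-(2b)^{-1/2}$ on the first half of $B_i$, $(2b)^{-1/2}$ on the second half, and zero elsewhere. Summation by parts gives
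\begin{equation}\label{e:z}
z_i:=b^{-1}S'h_{b,i}=\sum_{t\in B_i}a_t\epsilon_t,\qquad0\leq a_t\leq(2b)^{-1/2},\qquad\frac13\leq\sum_{t\in B_i}a_t^2\leq\frac12,
\end{equation}
where $a_t=(2b^3)^{-1/2}\min(n-1,2b-n+1)$ at the $n$-th date of the block. The $z_i$ are i.i.d. Under Assumption~\ref{a:gen}, every unit vector $x$ has $\E(z_i'x)^2\geq c_\sigma/3$ and, by the Marcinkiewicz--Zygmund and Minkowski inequalities, $\E\abs{z_i'x}^\nu\leq C$. The Paley--Zygmund inequality then provides constants $\alpha,p>0$, fixed from now on, such that
\begin{equation}\label{e:pz}
\Prob(\abs{z_i'x}\geq3\alpha)\geq2p\quad\text{for all $b$ and all unit vectors $x$.}
\end{equation}
Since the $h_{b,i}$ are orthonormal, \eqref{e:count} implies
\begin{equation}\label{e:bessel}
\norm{Sx}_2^2\geq b^2\sum_i(z_i'x)^2\geq cT^2/k .
\end{equation}

\begin{lemma}\label{l:w}
Under Assumption~\ref{a:gen}, w.h.p.\ $\norm{w_J^\lev}_2^2+\norm{w_J^\dif}_2^2\leq Cs$ and $\sum_{j\in J}w_j^\lev\geq cs$. If $\log N\leq cT$, then w.h.p.\ also $\min_jw_j^\lev\geq c/\sqrt{\log N}$ and $\min_jw_j^\dif\geq c$.
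\end{lemma}

\begin{proof}
The first claim holds because both weights have bounded second moments. By \eqref{e:pz} and Hoeffding's inequality, $\sum_iz_{ij}^2\geq\alpha^2pk$ except with probability $e^{-2p^2k}$. The $h_{b,i}$ are orthogonal to $\one$, so this event implies $w_j^\lev\geq\alpha\sqrt p/(4\sqrt k)$. Take $k$ to be a large constant. By Markov's inequality, w.h.p.\ at least half of the $j\in J$ have $w_j^\lev\geq c$, which proves the second claim. For the third, take $k$ to be a large multiple of $\log N$ and use a union bound. For the fourth, do the same with $b=1$, in which case $z_{ij}=\epsilon_{2i,j}/\sqrt2$.
\end{proof}

Finally, we separate ordinary shocks from large ones. Let $\tau=T^{1/4+1/(2q)}$, whose exponent lies strictly between $1/q$ and $1/2$. Call $\epsilon_{tj}$ a \emph{jump} if $\abs{\epsilon_{tj}}>\tau$, and let $n_j$ be the number of jumps in series $j$. Put $\bar\epsilon_{tj}=\epsilon_{tj}\one\{\abs{\epsilon_{tj}}\leq\tau\}$, and define $\bar S$ and $\bar z_i$ from $\bar\epsilon$ in the same way as $S$ and $z_i$ from $\epsilon$.

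\begin{lemma}\label{l:split}
Let Assumption~\ref{a:gen} hold and $\log N\leq\log^3T$. Then:
\begin{enumerate}
\item[(i)] $\E\abs{\epsilon_{tj}-\bar\epsilon_{tj}}\leq C\tau/T$ and $\E\max_jn_j\leq C\log N/\log T$.
\item[(ii)] If $\mathcal A$ is a set of at most $T^2$ non-random vectors in $[-1,1]^T$, each with at most $n$ non-zero entries, then $\E\max_{j}\max_{f\in\mathcal A}\abs{\sum_tf_t\bar\epsilon_{tj}}\leq C(\sqrt{n\log N}+\tau\log N)$.
\item[(iii)] For every $b$, $\E\max_j\abs{\sum_i\sigma_i\bar z_{ij}}\leq C\sqrt{k\log N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating the tail bound gives $\E\abs{\epsilon_{tj}-\bar\epsilon_{tj}}\leq C\tau^{1-q}\leq C\tau/T$. Moreover,
\[
\Prob(\max_jn_j\geq m)\leq\min\{1,N(C_\sigma T\tau^{-q})^m\},\qquad T\tau^{-q}=T^{-(q-2)/4},
\]
and summing over $m\geq1$ proves (i). Each sum in (ii) has mean at most $C\tau$ in modulus by (i), variance at most $Cn$, and independent terms bounded by $\tau$. By Bernstein's inequality, its modulus exceeds $C(\sqrt{n\theta}+\tau\theta)$ with probability at most $2e^{-\theta}$, for $\theta\geq1$. A union bound over the at most $N^3$ sums and integration give (ii). For (iii), condition on the signs and use (ii), \eqref{e:z}, $T/b\leq4k$ and $\tau\log N\leq\sqrt T$.
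\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:raw}(a)}]
By \eqref{e:KT}, $K\leq T$ implies $N\leq T^q$. Thus Lemma~\ref{l:split} applies and $\E\max_jn_j\leq C$. Let $A\geq1$ be a constant to be chosen, and take $k^*=\lceil A(s\log N+K)\rceil$. Put $M=(2bNC_\sigma/p)^{1/q}$. Since $k\geq K$, \eqref{e:K} gives $M\leq C\sqrt{KT/s}$.

We discard the blocks that contain a shock larger than $M$. Let $\chi_i$ indicate that $\abs{\epsilon_{tj}}\leq M$ for all $t\in B_i$ and all $j$. Then $\Prob(\chi_i=0)\leq p$. By \eqref{e:pz}, the vectors $\chi_iz_i$ satisfy the conditions of Lemma~\ref{l:sb} with $v_i=0$. Furthermore,
\[
\Big\lvert\sum_i\sigma_i\chi_iz_{ij}\Big\rvert\leq\Big\lvert\sum_i\sigma_i\chi_i\bar z_{ij}\Big\rvert+\frac{n_jM}{\sqrt{2b}} .
\]
Conditionally on the data, Jensen's inequality shows that replacing every $\chi_i$ by one cannot decrease the expected maximum over $j$ of the first term on the right. Lemma~\ref{l:split} therefore gives
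\[
\Gamma\leq C\sqrt k\big(\sqrt{\log N}+\sqrt{K/s}\big).
\]
A unit vector in the cone of any $J_0$ with $\abs{J_0}\leq s$ has $\ell_1$-norm at most $r=(1+c_0)\sqrt s$. With this $r$, the failure probability in Lemma~\ref{l:sb} is at most $C/\sqrt A$, where $C$ does not depend on $A$. Choose $A$ to make this at most $\delta$, and then choose the constant in the hypothesis so that $k^*\leq T/2$. As $\abs{z_i'x}\geq\abs{\chi_iz_i'x}$, the claim follows from \eqref{e:bessel}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:raw}(b)}]
Let $\eta\in(0,1)$ be a constant to be chosen. In this proof, put $k=\min(\lfloor\eta K\rfloor,T)$ and partition all $T$ dates into consecutive blocks $I_1,\dots,I_k$ of length $\lfloor T/k\rfloor$ or $n:=\lceil T/k\rceil$. By \eqref{e:K} and the hypothesis,
\[
M:=(NT/k)^{1/q}\geq\sqrt{KT/s}\geq\sqrt T\log T .
\]

We first select one series for each block. Say that $j\notin J$ has type $i$ if series $j$ has exactly one jump and this jump occurs in $I_i$. Let $j_i$ be the series of type $i$ whose jump is largest in modulus, and let $D_i$ be that jump, with $D_i=0$ if there is no such series. The $j_i$ are distinct. For $\theta\geq\tau$, a given series has type $i$ and a jump larger than $\theta$ in modulus with probability
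\[
\abs{I_i}\,\Prob(\abs{\epsilon_{11}}>\theta)\,\Prob(\abs{\epsilon_{11}}\leq\tau)^{T-1}\geq c(T/k)\theta^{-q}.
\]
There are at least $N/2$ independent candidates, so
\begin{equation}\label{e:D}
\Prob(\abs{D_i}\leq\theta)\leq\exp\{-c(M/\theta)^q\},\qquad\theta\geq\tau .
\end{equation}
Integrating \eqref{e:D} gives $\E(D_i^{-2};D_i\neq0)\leq\int_0^\infty\exp(-cM^q\theta^{q/2})\,d\theta\leq CM^{-2}$. Together with a union bound in \eqref{e:D}, this shows that w.h.p.
\begin{equation}\label{e:D2}
\min_i\abs{D_i}\geq cM(\log T)^{-1/q}\geq c\sqrt T(\log T)^{1-1/q},\qquad\sum_iD_i^{-2}\leq Ck/M^2 .
\end{equation}

Next, we control the other shocks of the selected series. For $\ell\leq n$, let $I_i(\ell)$ consist of the first $\min(\ell,\abs{I_i})$ dates of $I_i$. Define the $(k\times k)$ matrix $R^{(\ell)}$ and the vector $g^{(\ell)}\in\R^k$ by
\[
R^{(\ell)}_{im}=\sum_{t\in I_i(\ell)}\bar\epsilon_{t,j_m},\qquad g_i^{(\ell)}=s^{-1/2}\sum_{t\in I_i(\ell)}\sum_{j\in J}\epsilon_{tj}.
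\]
Condition on the positions and values of all jumps, which determine the $j_i$ and $D_i$. The $\bar\epsilon_{tj}$ are then independent, symmetric, bounded by $\tau$ and of bounded variance. Lemma~\ref{l:tropp}, with one summand for each pair $(t,m)$ and $V\leq CT$, and a union bound give $\max_\ell\norm{R^{(\ell)}}_2\leq C\sqrt{T\log T}$ w.h.p. Let $D=\mathrm{diag}(D_1,\dots,D_k)$. Since $1-1/q>1/2$, \eqref{e:D2} yields
\[
\max_\ell\norm{R^{(\ell)}D^{-1}}_2\leq1/2 .
\]
Also $\E\norm{g^{(\ell)}}_2^2\leq CT$, so w.h.p.\ $\norm{g^{(n)}}_2^2\leq CT$ and $\sum_\ell\norm{g^{(\ell)}}_2^2\leq CnT$.

On these events, the system $(D+R^{(n)})\gamma=g^{(n)}$ has a solution with $\norm{D\gamma}_2\leq2\norm{g^{(n)}}_2\leq C\sqrt T$. Set $x_j=s^{-1/2}$ for $j\in J$, $x_{j_i}=-\gamma_i$, and $x_j=0$ otherwise. By Cauchy--Schwarz and \eqref{e:D2},
\[
\norm{x_{J^c}}_1\leq\norm{D\gamma}_2\Big(\sum_iD_i^{-2}\Big)^{1/2}\leq\frac{C\sqrt{kT}}{M}\leq C\sqrt{\eta s},
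\]
where $C$ does not depend on $\eta$. Choose $\eta$ so that this is at most $c_0\sqrt s$. Then $x$ lies in the cone and $\norm{x_J}_2=1$.

By the choice of $\gamma$, the increments of $Sx$ sum to zero over every block, so $Sx$ vanishes at the end of every block. At the $\ell$-th date of $I_i$, its modulus is therefore at most $\abs{g_i^{(\ell)}}+\abs{(R^{(\ell)}\gamma)_i}+\abs{D_i\gamma_i}$. Hence
\[
\norm{Sx}_2^2\leq3\sum_{\ell=1}^n\Big(\norm{g^{(\ell)}}_2^2+\tfrac54\norm{D\gamma}_2^2\Big)\leq CnT\leq CT^2/k .
\]
If $k<T$, then $k\geq\eta K/2$ and the bound follows. If $k=T$, which is the case when $K\geq T/\eta$, every date ends a block and $Sx=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:lev}(a)}]
Write $w=w^\lev$. We may take $c\leq1$ in the hypothesis, so $s\log N\leq\log^3T$ and Lemma~\ref{l:split} applies. On the events of Lemma~\ref{l:w}, every unit vector $x$ in the cone satisfies
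\begin{equation}\label{e:cone}
\norm x_w\leq C\sqrt s,\qquad\norm x_1\leq r:=C\sqrt{s\log N}.
\end{equation}
Let $A,A'\geq1$ be constants to be chosen. Let $b_1$ be the largest power of two not exceeding $T/(As\log^2N)$, put $L=\lceil A'\rho\rceil$, and let $b_\ell=2^{1-\ell}b_1$ and $k_\ell=\lfloor T/(2b_\ell)\rfloor$ for $\ell\leq L$. For large $T$ we have $b_1\geq\sqrt T$. Thus $b_L\geq1$ if the constant in the hypothesis $\rho\leq c\log T$, which we choose last, is small enough. The vectors $h_{b_\ell,i}$ are jointly orthonormal and number at most $T/b_L$. Therefore the seminorm
\begin{equation}\label{e:star}
\norm f_*=\sum_{\ell=1}^L\sum_{i=1}^{k_\ell}\abs{h_{b_\ell,i}'f}\qquad\text{satisfies}\qquad\norm f_*\leq\sqrt{T/b_L}\,\norm f_2 .
\end{equation}
We show that the ordinary shocks contribute at least $cT$ to this seminorm at every scale, while the jumps can cancel at most $CT\rho$ over all scales together.

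For the ordinary shocks, Lemma~\ref{l:split}(i) and \eqref{e:z} give $\E\abs{(z_i-\bar z_i)'x}\leq Cr\tau/\sqrt T\leq\alpha p$ whenever $\norm x_1\leq r$. By \eqref{e:pz} and Markov's inequality, the $\bar z_i$ satisfy the conditions of Lemma~\ref{l:sb} at every scale, with $v_i=0$. By Lemma~\ref{l:split}(iii), the failure probabilities add up to at most $\sum_\ell Cr\sqrt{\log N/k_\ell}\leq C/\sqrt A$. For a large enough $A$, w.h.p.\ every unit vector satisfying \eqref{e:cone} thus has
\begin{equation}\label{e:bulk}
\norm{\bar Sx}_*\geq\sum_{\ell=1}^Lb_\ell\,\alpha pk_\ell/4\geq\alpha pLT/16 .
\end{equation}

For the jumps, let $Q=S-\bar S$. Partition the dates into consecutive blocks of length $2b_1$, the last possibly shorter, and let $P$ be the orthogonal projection that subtracts the mean on each block. Every $h_{b_\ell,i}$ sums to zero and is supported within one block, so $\norm f_*=\norm{Pf}_*$. Since $P\one=0$, we have $\norm{PS_j}_2\leq Tw_j$. Apply Lemma~\ref{l:split}(ii) to the indicators of all intervals of length at most $2b_1$. It shows that w.h.p., for all $j$,
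\[
\norm{P\bar S_j}_2\leq C\sqrt T\big(\sqrt{b_1\log N}+\tau\log N\big)\leq CT/\sqrt{\log N}\leq CTw_j .
\]
Consequently $\norm{PQ_j}_2\leq CTw_j$. The vector $PQ_j$ vanishes on blocks without a jump, so it is a linear combination of the indicators of at most $2n_j$ disjoint intervals.

We now use a Bernstein-type inequality for step functions, of the kind familiar from nonlinear approximation \citep{DeVore}. For an interval $I$ and a scale $b$, at most two of the products $h_{b,i}'\one_I$ are non-zero, and each is at most $\min(\abs I,b)/\sqrt{2b}$ in modulus. Summing over dyadic $b$ gives $\norm{\one_I}_*\leq C\sqrt{\abs I}$, with $C$ independent of $L$. By the triangle inequality, Cauchy--Schwarz and Lemma~\ref{l:split}(i), w.h.p.
\[
\norm{Q_j}_*\leq C\sqrt{n_j}\,\norm{PQ_j}_2\leq CTw_j\sqrt{\log N/\log T}\quad\text{for all }j.
\]
With \eqref{e:cone}, this gives $\norm{Qx}_*\leq CT\rho$, where $C$ does not depend on $A'$.

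Choose $A'$ so that this is at most half of the lower bound in \eqref{e:bulk}. Then $\norm{Sx}_*\geq cT$, and \eqref{e:star} yields
\[
\norm{Sx}_2\geq c\sqrt{Tb_L}\geq\frac{cT\,2^{-L/2}}{\sqrt s\log N}.
\]
The claim follows because $1\leq\sqrt s\leq\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:lev}(b)}]
Put
\[
m=\min\Big\{\Big\lfloor\frac{\log N}{(2q+2)\log T}\Big\rfloor,\lfloor\sqrt T\rfloor\Big\}\geq2 .
\]
Let $\mathcal G$ be the set of unit vectors $g\in\R^T$ for which at most $m$ of the differences $g_t-g_{t-1}$ are non-zero, where $g_0=0$. We first show that there is a number $H$ such that w.h.p.
\begin{equation}\label{e:net}
\text{for every $g\in\mathcal G$ there is a $j\notin J$ with }\norm{S_j/H-g}_2\leq\frac1{4\sqrt T}.
\end{equation}
Let $U$ be the $(T\times T)$ matrix that forms partial sums. Let $C_1=\sqrt{2\E\epsilon_{11}^2}$ and $H=4(C_1+2)T^{3/2}$. Consider the integer vectors $d\in[-2H,2H]^T$ with at most $m$ non-zero entries. There are at most $\{T(4H+1)\}^m\leq T^{3m}\leq N$ of them.

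Fix such a $d$ and a series $j\notin J$. The Student-$t$ density at $\theta$ is at least $c(1+\abs\theta)^{-q-1}$. Hence the probability that $\abs{\epsilon_{tj}-d_t}\leq1$ for all $t$ in the support of $d$ is at least
\[
(cH^{-q-1})^m\geq T^{-7(q+1)m/4}\geq N^{-7/8}.
\]
Independently of this, the partial sums of the remaining innovations have Euclidean norm at most $C_1T$ with probability at least $1/2$. When both events occur,
\[
\norm{S_j-Ud}_2\leq C_1T+m\sqrt T\leq(C_1+1)T .
\]
Except with probability $N\exp(-N^{1/8}/4)$, every $d$ is matched in this way by some $j\notin J$. Given $g\in\mathcal G$, obtain $d$ by rounding the numbers $H(g_t-g_{t-1})$ towards zero. Then $\norm{Ud-Hg}_2\leq m\sqrt T\leq T$, and \eqref{e:net} follows.

Next, define
\[
\cost(f)=\min\Big\{\sum_{j\notin J}\abs{\gamma_j}\,\norm{S_j}_2:\ \sum_{j\notin J}\gamma_jS_j=f\Big\}.
\]
The coordinate vectors belong to $\mathcal G$, and their approximations in \eqref{e:net} form a matrix within Frobenius distance $1/4$ of the identity. The columns outside $J$ therefore span $\R^T$, and $\cost$ is a norm. Let $\Theta=\sup_{g\in\mathcal G}\cost(g)<\infty$. Expanding in coordinate vectors gives $\cost(f)\leq\Theta\sqrt T\norm f_2$. Writing $g=S_j/H+(g-S_j/H)$ as in \eqref{e:net}, we obtain $\Theta\leq5/4+\Theta/4$, so $\Theta\leq2$.

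Suppose that $f$ is a linear combination of the indicators of $n$ disjoint intervals. Split the intervals into at most $1+3n/m$ groups of at most $\lfloor m/2\rfloor$ each. The restriction of $f$ to each group is a multiple of an element of $\mathcal G$, so Cauchy--Schwarz gives
\begin{equation}\label{e:cost}
\cost(f)\leq2\big(1+\sqrt{3n/m}\big)\norm f_2 .
\end{equation}

We apply \eqref{e:cost} to the random walk $W=s^{-1/2}\sum_{j\in J}S_j$, one scale at a time. Let $\ell^*=\lceil\log_2T\rceil$. For $0\leq\ell\leq\ell^*$, partition the dates into at most $2^\ell$ consecutive blocks of length $2^{\ell^*-\ell}$, the last possibly shorter. Let $W^{(\ell)}$ equal, on each block, the value of $W$ at the first date of that block, and put $W^{(-1)}=0$. Then $W^{(\ell^*)}=W$ and
\[
\E\norm{W-W^{(\ell)}}_2^2\leq CT^22^{-\ell},\qquad-1\leq\ell\leq\ell^*.
\]
Let $L=\min(\ell^*,\lfloor\eta\sqrt{sm}\rfloor)$ for a constant $\eta>0$. By \eqref{e:cost} and Markov's inequality, w.h.p.\ $\norm{W-W^{(L)}}_2\leq CT2^{-L/2}$ and
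\begin{align*}
\cost(W^{(L)})&\leq C\sum_{\ell=0}^L\big(1+\sqrt{2^\ell/m}\big)\norm{W^{(\ell)}-W^{(\ell-1)}}_2\\
&\leq CT(1+L/\sqrt m)\leq CT(1+\eta\sqrt s),
\end{align*}
where $C$ does not depend on $\eta$.

Let $\gamma$ attain $\cost(W^{(L)})$, and set $x_j=s^{-1/2}$ on $J$ and $x_j=-\gamma_j$ elsewhere. Write $w=w^\lev$. Since $w_j\leq\norm{S_j}_2/T$, we have $\norm{x_{J^c}}_w\leq C(1+\eta\sqrt s)$, whereas $\norm{x_J}_w\geq c\sqrt s$ by Lemma~\ref{l:w}. Thus $x$ lies in the cone if $\eta$ is small enough and $s\geq C$, and
\[
\kappa_\lev(J)\leq\norm{Sx}_2=\norm{W-W^{(L)}}_2\leq CT2^{-L/2},
\]
with $Sx=0$ if $L=\ell^*$. If $m=\lfloor\sqrt T\rfloor$, then $L=\ell^*$ for large $T$. Otherwise $\sqrt{sm}\geq c\rho$. Both claims follow in either case.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:dif}}]
Write $w=w^\dif$, take $k^*=\lceil As\log N\rceil$, and let $C_1=C_\sigma^{2/\nu}\geq\max_j\E\epsilon_{tj}^2$. We apply Lemma~\ref{l:sb} to the $z_i$ in \eqref{e:z}, with
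\[
v_{ij}=\frac1{2bC_1}\sum_{t\in B_i}\epsilon_{tj}^2 .
\]
To bound $\Gamma$, condition on the signs and use Lemma~\ref{l:self} with $\xi_{tj}=\sigma_ia_t\epsilon_{tj}$ for $t\in B_i$. By \eqref{e:z}, $V_j\leq C_1k\omega_j^2$, and we may take $V_0=2C_1k$. Thus $V_j+V_0\leq3C_1k\omega_j^2$, which gives $\Gamma\leq C\sqrt{k\log N}$.

On the events of Lemma~\ref{l:w}, $\omega_j^2\leq1+Cw_j^2\leq Cw_j^2$ for all $j$. Every unit vector in the cone then has $\norm x_\omega\leq C\norm{w_J}_2\leq r:=C\sqrt s$. The failure probability in Lemma~\ref{l:sb} is at most $C/\sqrt A$. Choose $A$ large, choose the constant in the hypothesis so that $k^*\leq T/2$, and apply \eqref{e:bessel}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fail}}]
Changing the signs of columns affects neither the law of $S$ nor the weights, so we may assume that $\beta_j>0$ on $J$. Take $c_0=1/2$ in the proof of Theorem~\ref{t:raw}(b) or Theorem~\ref{t:lev}(b). It provides a vector $x$, depending only on $S$, with
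\[
Sx=0,\qquad x_j=s^{-1/2}\ \text{ for }j\in J,\qquad\norm{x_{J^c}}_w\leq\tfrac12\norm{x_J}_w .
\]
Let $\hat\beta$ solve \eqref{e:lasso} for some $y$ and $\lambda>0$, and let $J_-=\{j\in J:\hat\beta_j\leq0\}$. For small $\theta>0$, replacing $\hat\beta$ by $\hat\beta-\theta x$ leaves the fit unchanged and changes the penalty by at most
\[
\lambda\theta\big(\norm{x_{J_-}}_w-\norm{x_{J\setminus J_-}}_w+\norm{x_{J^c}}_w\big)\leq\lambda\theta\big(2\norm{x_{J_-}}_w-\tfrac12\norm{x_J}_w\big).
\]
By optimality this cannot be negative, so $\sum_{j\in J_-}w_j\geq\frac14\sum_{j\in J}w_j$. For $w^\raw$, this says that $\abs{J_-}\geq s/4$. For $w^\lev$, Cauchy--Schwarz and Lemma~\ref{l:w} give $\abs{J_-}\geq(\sum_{j\in J}w_j)^2/(16\norm{w_J}_2^2)\geq cs$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rate}}]
Let $Y_t=\sum_{r>t}u_r$, so that $S_j'u=\sum_t\epsilon_{tj}u_t+\sum_t\epsilon_{tj}Y_t$. By Cauchy--Schwarz, w.h.p.\ the first sum is at most $\sqrt Tw_j\norm u_2\leq CTw_j$ in modulus for all $j$. By Kolmogorov's inequality, there is a constant $A$ such that w.h.p.\ $\max_t\abs{Y_t}\leq A\sqrt T$. The variables $\xi_{tj}=\epsilon_{tj}Y_t\one\{\abs{Y_t}\leq A\sqrt T\}$ are martingale differences in reversed time, with $V_j\leq CT^2(1+w_j^2)$ and $\E V_j\leq CT^2$. Lemmas~\ref{l:self} and~\ref{l:w} therefore give, w.h.p.,
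\[
\max_j\abs{S_j'u}/w_j\leq CT\sqrt{\log N}\leq\lambda/4 .
\]
Let $d=\hat\beta-\beta$. Comparing the objective in \eqref{e:lasso} at $\hat\beta$ and at $\beta$ gives
\begin{equation}\label{e:basic}
\norm{u-Sd}_2^2+\lambda\norm{d_{J^c}}_w\leq\norm u_2^2+\lambda\norm{d_J}_w .
\end{equation}
Since $2\abs{u'Sd}\leq\lambda\norm d_w/2$, it follows that $2\norm{Sd}_2^2+\lambda\norm d_w\leq4\lambda\norm{d_J}_w$. Hence $d$ is zero or lies in the cone with $c_0=3$, and
\[
4\lambda\norm{d_J}_w\leq\frac{4\lambda\norm{w_J}_2\norm{Sd}_2}{\kappa_\dif(J)}\leq\norm{Sd}_2^2+\frac{4\lambda^2\norm{w_J}_2^2}{\kappa_\dif(J)^2}.
\]
Theorem~\ref{t:dif}, applied with $\delta/20$, and Lemma~\ref{l:w} complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:cons}}]
Inequality \eqref{e:basic} holds for all three sets of weights. If $\lambda\norm{d_J}_w\leq\norm u_2^2$, it gives $\norm d_w\leq3\norm u_2^2/\lambda$. Otherwise it shows that $d$ lies in the cone with $c_0=2$ and that
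\[
\norm{Sd}_2^2\leq2\norm u_2^2+2\norm{u-Sd}_2^2\leq6\lambda\norm{d_J}_w .
\]
In this case we also have $\norm{d_J}_w\leq\norm{w_J}_2\norm{Sd}_2/\kappa_w(J)$ and $\norm d_w\leq3\norm{d_J}_w$. Combining the two cases,
\[
\norm d_w\leq\max\Big\{\frac{3\norm u_2^2}{\lambda},\ \frac{18\lambda\norm{w_J}_2^2}{\kappa_w(J)^2}\Big\}.
\]
In cases (i), (ii) and (iii), let $\kappa_T$ equal $T/\sqrt{s\log N+K}$, $T^{3/4}$ and $T/\sqrt{s\log N}$, respectively. In case (i) we have $K=o(T)$ by \eqref{e:KT}, and in case (ii) we have $\rho=o(\log T)$. Theorems~\ref{t:raw}(a), \ref{t:lev}(a) and~\ref{t:dif} therefore give $\kappa_T/\kappa_w(J)=O_p(1)$. Also $\norm u_2^2=O_p(T)$ and $\norm{w_J}_2^2=O_p(s)$. With $\lambda=\kappa_T\sqrt{T/s}$, we obtain
\[
s^{-1/2}\norm d_w=O_p\big(\sqrt T/\kappa_T\big).
\]
By the lower bounds on the weights in Lemma~\ref{l:w}, $s^{-1/2}\norm d_1$ is then $O_p$ of $\sqrt{(s\log N+K)/T}$, $T^{-1/4}\sqrt{\log N}$ and $\sqrt{s\log N/T}$, respectively. Each of these tends to zero.
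\end{proof}

\end{document}
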